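# MATCHING BOUNDS FOR VARIABLE BANDWIDTH AND NEAREST NEIGHBOR DENSITY ESTIMATES WITH ROUGH KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a compactly supported kernel on $R^d$ whose modulus of continuity is $O(1/\log\log(1/\delta))$. We define a deterministic quantity $\gamma(k)$ by a variational problem for $K$ with one entropy constraint at each scale. Consider the stochastic error of the kernel density estimate, maximized over a window of size $h$ and over bandwidths in $[h,2h]$. If the density is bounded above and below around the window and $nh^d\ge1$, its expectation has the exact order $\gamma(nh^d)$. No Vapnik–Chervonenkis condition is assumed. For these kernels, and bounded densities that are bounded below on some ball, we deduce necessary and sufficient conditions for the local Donsker property of the translates and dilates of $K$, for the uniform in bandwidth rate of Einmahl and Mason, and, when $d\ge2$, for the usual uniform rate of the stochastic error of the nearest neighbor estimate. The last condition fails for some kernels that satisfy the hypotheses of Yang (1990) and give the classical rate with nonrandom bandwidths.

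## §1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations with density $f$ on $R^d$. For a kernel $K$ and $h>0$, write

$$f_{n,h}(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_h(x)=Ef_{n,h}(x).$$

If $a_n(x)$ is the distance from $x$ to its $k$th nearest observation, then $\hat f_n(x)=f_{n,a_n(x)}(x)$ is the nearest neighbor estimate. It is due to Loftsgaarden and Quesenberry [1] for the uniform kernel, where recent rates are given by Zhao and Lai [2]. General kernels were studied by Moore and Yackel [3] and by Mack and Rosenblatt [4]. In 1990, Yang [5] stated that, for densities of Hölder smoothness $\lambda$,

$$\sup_x|\hat f_n(x)-f(x)|=O\Big(\Big(\frac{\log n}n\Big)^{\lambda/(d+3\lambda)}\Big)\quad\text{a.s.}\tag{1}$$

Apart from conditions on the support and the moments, he asked only that $K$ be continuous and that its level sets consist of simple closed surfaces.

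Since $a_n(x)$ is random, the proof of (1) treats all translates and dilates of $K$ at once. The same need arises for any bandwidth chosen from the data. After work of Stute [6] and of Giné and Guillou [7], Einmahl and Mason [8] proved for bounded $f$ that

$$\limsup_{n\to\infty}\ \sup_{\log n/n\le h^d\le1}\frac{\sqrt{nh^d}\,\|f_{n,h}-f_h\|_\infty}{\sqrt{\log(1/h)\vee\log\log n}}<\infty\quad\text{a.s.},\tag{2}$$

provided the translates and dilates form a class of Vapnik–Chervonenkis type. Wu and Wu [9] obtained upper bounds, with nonrandom bandwidths, for kernels that need not have this property.

These conditions on $K$ are sufficient ones. They do not say which kernels give the classical rates, or what the rate is for the others. For stationary Gaussian processes the corresponding question is answered by the Dudley–Fernique theorem (see [10]). For empirical processes, the general characterizations of Talagrand [11] and of Bednorz and Martynek [12] still involve the sample. In this paper we obtain a deterministic two-sided estimate for the translates and dilates of one kernel, under a very weak continuity condition. For $d\ge2$ the same quantity governs the nearest neighbor estimate, although that estimate uses only one bandwidth at each point.

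Several devices in the proofs are borrowed. The upper bound is an entropy form of the union bound, in the spirit of [13]. The lower bound plants a perturbation at a random location and scale. At coarse resolutions it is hidden by the second moment method of minimax testing [14]. At fine resolutions it is hidden by Lindeberg's replacement of one observation at a time, with an estimate analogous to the leftover hash lemma. Lemma 2 is a variant of Calderón's identity, and Lemma 4 is a Calderón–Zygmund stopping argument. Nested entropy constraints also occur in Derrida's generalized random energy model.

## §2. Assumptions and Main Results

We begin with the kernel. Put $\omega(\delta)=\sup\{|K(x)-K(y)|:\|x-y\|\le\delta\}$.

**Assumption 1.** $K$ is continuous, is not identically zero, and vanishes for $\|x\|\ge1$.

**Assumption 2.** $\omega(\delta)=O(1/\log\log(1/\delta))$ as $\delta\to0$.

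Assumption 2 is used only for lower bounds on the error, and we claim none without it. It is far weaker than the regularity at which the classical rates break down. By Theorem 4, that happens near $\omega(\delta)=(\log(1/\delta))^{-1/2}$.

**Assumption 3.** $f$ is bounded, and is bounded away from zero on some ball.

Let $\lambda=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. As in [5], $\mathscr F_\lambda$ consists of the densities whose derivatives of order at most $m$ are bounded and whose derivatives of order $m$ are $\beta$-Hölder. They all satisfy Assumption 3.

Let $I=[-2,2)^d$ and $\delta_j=2^{-2^j}$ for $j\ge0$. The dyadic cubes of side $\delta_j$ in $I$ are called *cells of level $j$*. For a finite measure $\rho\ge0$ on $I$, let $A_j\rho$ be the function equal to $\rho(Q)/|Q|$ on each such cell $Q$. The same symbol denotes cell averages of functions. Set

$$\Phi(t)=t\log t-t+1,\qquad H(v)=\int_I\Phi(v(x))\,dx .$$

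For $k>0$, call $\rho$ *$k$-admissible* if $H(A_j\rho)\le2^j/k$ for every $j\ge0$, and define

$$\gamma(k)=\gamma_K(k)=\sup\Big\{\Big|\int K\,d\rho-\int K\,dx\Big|:\ \rho\text{ is }k\text{-admissible}\Big\}.\tag{3}$$

The idea is that a location and a bandwidth, given to accuracy $\delta_j$, carry about $2^j$ bits, which the $k$ observations in a window must share.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that $nh^d\ge1$ and $1/M\le f\le M$ on $x_0+[-5h,5h]^d$. Put $V=(x_0+[-h,h]^d)\times[h,2h]$. Then*

$$c\,\gamma(nh^d)\le E\sup_{(x,b)\in V}|f_{n,b}(x)-f_b(x)|\le C\,\gamma(nh^d),\tag{4}$$

*where $c=c(d,M,K)>0$ and $C=C(d,M)$. For fixed $h$, the class $\{K((x-\cdot)/b):(x,b)\in V\}$ is Donsker under $f$ if and only if*

$$\inf_{K'}\ \limsup_{k\to\infty}\sqrt k\,\gamma_{K-K'}(k)=0,\tag{5}$$

*where $K'$ runs over the Lipschitz functions vanishing off $I$.*

**Theorem 2.** *Let Assumption 1 hold and let $f$ be bounded. Almost surely, for all large $n$ and all $h$ with $nh^d\ge\log n$,*

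$$\|f_{n,h}-f_h\|_\infty\le C\gamma(nh^d)+C\sqrt{\frac{\log(1/h)\vee\log\log n}{nh^d}}.\tag{6}$$

*Under Assumptions 1–3, (2) holds if and only if $\gamma(k)=O(\sqrt{\log\log k/k})$.*

**Theorem 3.** *Let Assumptions 1–3 hold, $d\ge2$, and $(\log n)^5\le k=k_n=o(n)$. Almost surely, for all large $n$,*

$$c\gamma(k)-C\sqrt{\frac{\log n}k}\le\sup_x|\hat f_n(x)-f_{a_n(x)}(x)|\le C\gamma(k)+C\sqrt{\frac{\log n}k}.\tag{7}$$

*Suppose also that $f\in\mathscr F_\lambda$, that $\int K=1$, that the moments of $K$ of orders $1,\dots,m$ vanish, and that, as in [5],*

$$k=\lceil n^{2\lambda/(d+3\lambda)}(\log n)^{(d+\lambda)/(d+3\lambda)}\rceil .$$

*Then (1) holds if and only if*

$$\gamma(k)=O(\sqrt{\log k/k})\qquad(k\to\infty).\tag{8}$$

*The upper bound in (7) and the sufficiency of (8) need neither Assumption 2 nor $d\ge2$.*

**Theorem 4.** (i) *Under Assumption 1, for $k\ge1$,*

$$\gamma(k)\le C(d)\,k^{-1/2}\Big(\|K\|_\infty+\sum_{2^j\le k}2^{j/2}\omega(\delta_j)\Big).\tag{9}$$

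*In particular, (8) holds if*

$$\omega(\delta)=O\big((\log(1/\delta))^{-s}(\log\log(1/\delta))^{-q}\big)\tag{10}$$

*with $s=q=1/2$.*

(ii) *Let $d\ge2$ and $m\ge0$, and let $K_0\in C^1$ satisfy Assumption 1. Suppose that either $0<s<1/2$, $q=0$, or $s=1/2$, $0\le q<1/2$. There is a homeomorphism $\sigma$ of $R^d$ such that $K=K_0\circ\sigma$ satisfies Assumption 1 and (10), has the same moments as $K_0$ up to order $m$, and has, in the two cases respectively,*

$$\gamma(k)\asymp k^{-s},\qquad\gamma(k)\asymp k^{-1/2}(\log k)^{1-q}.$$

*Nevertheless $\|f_{n,h_n}-f_{h_n}\|_\infty=O(\sqrt{\log n/(nh_n^d)})$ a.s. for this kernel, for every bounded $f$ and all nonrandom $h_n\le1$ with $nh_n^d\ge\log n$.*

Take $K_0=c(1-\|x\|^2)_+^2$ and $m=1$ in (ii). Then $K$ is a continuous probability density with mean zero whose level sets are nested topological spheres, as required in [5]. By Theorem 3, for $d\ge2$, $\lambda\le2$ and the above $k$, the rate (1) fails for every $f\in\mathscr F_\lambda$. The faulty step in [5] is its Lemma 1, which infers a polynomial shatter bound from the topology of the level sets.

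The next example shows that $\gamma$ can lie strictly between the two classical estimates.

**Example.** Let $0<\nu<1$, $0<s<(1-\nu)/2$ and $\ell_j=2^{\nu j}$. Let $\psi_j(x)$ depend only on $x_1$, with period $\delta_j$, and consist of one triangular spike of height 1 and base $\delta_je^{-\ell_j}$ per period. Let $\chi\ge0$ be smooth, supported in the unit ball and equal to 1 on some cell. For $K=\chi\sum_{j\ge1}2^{-sj}\psi_j$ we have

$$\gamma(k)\asymp k^{-s/(1-\nu)}.$$

Here the usual chaining bound (9) gives only $k^{-s}$, while the $L^2$ geometry, which governs the Gaussian analogue, suggests $k^{-1/2}$.

## §3. The Proofs of the Theorems

The function $\Psi(s)=|s|\log(1+|s|)$ is even and convex. It satisfies

$$\Psi(s+t)\le2\Psi(s)+2\Psi(t),\qquad \tfrac12\Psi(t-1)\le\Phi(t)\le2\Psi(t-1)\quad(t\ge0\text{ in the latter}).$$

By convexity, $H(1+(v-1)/a)\le H(v)/a$ for $a\ge1$. Hence

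$$\gamma(k)/a\le\gamma(ak)\le\gamma(k)\qquad(a\ge1).\tag{11}$$

If $\rho$ is $k$-admissible and $k\ge1$, Jensen's inequality gives

$$\|A_j\rho-1\|_1\le C\sqrt{2^j/k}\ \ (2^j\le k),\qquad|A_0\rho-1|\le Ck^{-1/2},\qquad\rho(I)\le C.\tag{12}$$

The lemmas concern one window, rescaled to unit size. In them $K$ is any continuous function vanishing off $I$. The constants $c,C,k_0$ depend only on $d$ and $M\ge1$, while $C_K$ may also depend on $K$.

Let $G=[-1,1]^d\times[1,2]$, and identify $g=(x,b)\in G$ with the map $g(y)=(x-y)/b$. Then $g^{-1}(I)\subset J=[-5,5]^d$. Let $Y_1,\dots,Y_n$ be independent with density $p$, and put

$$S(\phi)=\sum_{i=1}^n\{\phi(Y_i)-E\phi(Y_i)\}.$$

We use Talagrand's inequality in the form given in [15]. If $W=\sup_{g\in G'}|S(K\circ g)|$ with $G'\subset G$, and $v\ge nP(Y_1\in J)$, then each of the two inequalities

$$\tfrac12EW-C\|K\|_\infty(\sqrt{vt}+t)\le W\le2EW+C\|K\|_\infty(\sqrt{vt}+t)\tag{13}$$

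fails with probability at most $e^{-t}$.

**Lemma 1.** *If $k\ge1$ and $np\le Mk$ on $J$, then $E\sup_{g\in G}|S(K\circ g)|\le Ck\gamma(k)$.*

*Proof.* By (11) we may enlarge $k$ and assume that $np\le2^{-d}k$ on $J$. Then

$$nE\phi(g(Y_1))\le k\int\phi\tag{14}$$

for every $g\in G$ and every $\phi\ge0$ vanishing off $I$. It suffices to bound $E\sup_gS(K\circ g)$, since $K$ can be replaced by $-K$. Let $g^*$ be a measurable maximizer, and define a measure $\rho$ on $I$ by

$$\int\phi\,d\rho=\int\phi\,dx+k^{-1}E\big[S(\phi\circ g)|_{g=g^*}\big].$$

By (14), $\rho\ge0$. Also $\rho(I)\le C$. We shall prove that

$$H_j:=\int_I\Psi(A_j\rho-1)\le C2^j/k\qquad(j\ge0).\tag{15}$$

Then $\rho$ is $(k/C)$-admissible, and the lemma follows from (11) on taking $\phi=K$.

Fix $j$. On $I$ put $s=A_j\rho-1$ and $\phi=\frac12\operatorname{sgn}(s)\log(1+|s|)$. Then $\phi$ is constant on cells of level $j$, and

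$$\int\phi s=H_j/2,\qquad e^\phi-1-\phi\le\Psi(s)/8,\qquad\phi^2\le\Psi(s),\qquad\|\phi\|_\infty\le C2^j .$$

By (14), $\log Ee^{S(\phi\circ g)}\le kH_j/8$ for each fixed $g$. Let $\eta=\delta_j^{10d}$, and let $g_\eta$ be a point nearest to $g$ in an $\eta$-net of $G$ with at most $C\eta^{-d-1}$ elements. Bounding the exponential of the maximum over the net by a sum, we get

$$kH_j/2\le kH_j/8+C2^j+R,\qquad R=E\sup_g|S(\phi\circ g-\phi\circ g_\eta)|.\tag{16}$$

*Case $k\le\delta_j^{-4d}$.* The function $\phi\circ g-\phi\circ g_\eta$ is supported on the set of $y\in J$ for which $g_\eta(y)$ is within $C\eta$ of the boundary of a cell of level $j$. The number of observations in this set is binomial with mean at most $Ck\eta/\delta_j\le C\eta^{1/2}$. Its exponential moment at the parameter $\frac12\log(1/\eta)$ is therefore bounded. So the maximum of these numbers over the net has expectation at most $C$, and $R\le C\|\phi\|_\infty\le C2^j$.

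*Case $k>\delta_j^{-4d}$.* For each cell $Q$,

$$E\sup_g|S(1_Q\circ g-1_Q\circ g_\eta)|\le C(\sqrt k\,\eta^{1/4}+\log^2k).$$

Indeed, chain through nets of mesh $\epsilon=\eta,\eta/2,\dots$ until $\epsilon\le1/k$. All these meshes exceed $k^{-3}$. By Bernstein's inequality, the links at mesh $\epsilon$ contribute at most $C\sqrt{k\epsilon\log(1/\epsilon)}+C\log k$. The final remainder is controlled by the counts in boundary layers of bounded expected count, one layer for each net point, and contributes $C\log k$.

Now $\sum_Q|\phi(Q)|=\delta_j^{-d}\|\phi\|_1\le C\delta_j^{-d}\sqrt{H_j}$, and $\delta_j^{-d}\le\min(\eta^{-1/4},k^{1/4})$. Thus $R\le C\sqrt{kH_j}\le kH_j/8+C$.

In both cases (16) gives (15). ∎

Let $\pi$ be a probability on $G$, and let $g=(x,b)$ and $g'=(x',b')$ be independent with law $\pi$. Then $g'\circ g^{-1}(v)=av+t$, where $a=b/b'\in[\frac12,2]$ and $t=(x'-x)/b'$. For $L\ge1$, call $\pi$ *$L$-spread* if

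$$P\{(a,t)\in B\}\le L|B|^{1/2}\quad\text{for all Borel sets }B\subset R^{d+1}.$$

**Lemma 2.** *Let $\pi$ be $L$-spread and $j\ge1$. Let $u\in L^2$ vanish off $I$ and satisfy $A_{j-1}u=0$. For every measurable $w$ on $G$ with $|w|\le1$,*

$$\Big\|\int w(g)\,(u\circ g)\,\pi(dg)\Big\|_2\le C\sqrt L\,\delta_j^{1/24}\|u\|_2.\tag{17}$$

*Consequently, for every $\psi\in L^2$,*

$$\int|\langle\psi,u\circ g\rangle|\,\pi(dg)\le C\sqrt L\,\delta_j^{1/24}\|u\|_2\|\psi\|_2.\tag{18}$$

*Proof.* Let $\|u\|_2=1$ and $\delta=\delta_{j-1}=\delta_j^{1/2}$. Since $u$ has mean zero on cells of side $\delta$, its Fourier transform satisfies $|\hat u(\xi)|\le C\delta\|\xi\|$. On a line through the origin, $\hat u$ is the transform of a one-dimensional marginal of $u$, and this marginal has $L^2$ norm at most $C$. Hence

$$\int_{1/2}^2|\hat u(a\xi)|^2da\le C\min(\delta^2\|\xi\|^2,\|\xi\|^{-1})\le C\delta^{2/3}.$$

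Put $r(a,t)=\int u(v)u(av+t)\,dv$, so that $|r|\le C$. By Plancherel's theorem,

$$\int_{1/2}^2\!\int r(a,t)^2\,dt\,da=\int_{1/2}^2\!\int|\hat u(\xi)|^2|\hat u(a\xi)|^2\,d\xi\,da\le C\delta^{2/3}.$$

The set $\{|r|>\delta^{1/6}\}$ therefore has measure at most $C\delta^{1/3}$, and $E|r(a,t)|\le CL\delta^{1/6}$. The square of the left side of (17) is at most $E|\langle u\circ g,u\circ g'\rangle|\le2^dE|r(a,t)|$. This proves (17). For (18), take $w(g)=\operatorname{sgn}\langle\psi,u\circ g\rangle$. ∎

**Lemma 3.** (a) *The uniform law on $[-\frac12,\frac12]^d\times[1,2]$ is $C$-spread.*

(b) *Let $d\ge2$, $\|z\|=3/2$ and $0<\eta\le1/4$. Let $b$ be uniform on $[\frac32-\eta,\frac32+\eta]$. Independently, let $e$ be uniform on the set of unit vectors within distance $\eta$ of $-2z/3$. Put $x=z+be$. Then $\|x\|\le3\eta$, $b=\|x-z\|$, and the law of $(x,b)$ is $C\eta^{-2d}$-spread.*

*Proof.* In (a), $(a,t)$ has a bounded density given $g'$.

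In (b) only the last assertion needs proof. We have $t=e'-ae$. The law of $(a,e,e')$ is at most $C\eta^{-2d}$ times the product of the uniform laws on $[\frac12,2]$ and on two whole spheres, so we work under this product.

The variable $s=e\cdot e'$ has density $c(1-s^2)^{(d-3)/2}$, and $\|t\|^2=(a-s)^2+1-s^2$. Given $a$, the vector $t$ is rotation invariant. Its density is thus

$$c\,a^{-1}\|t\|^{2-d}(1-s^2)^{(d-3)/2}\le C(1-s^2)^{-1/2}.$$

Since $P(1-s^2<\epsilon)\le C\sqrt\epsilon$, we get $P\{(a,t)\in B\}\le C\sqrt\epsilon+C|B|/\sqrt\epsilon$ for all $\epsilon>0$. Now optimize in $\epsilon$. ∎

In the next two lemmas $N=\lceil k\rceil$, and $j_0$ is the largest integer with $2^{j_0}\le k^{1/3}$.

**Lemma 4.** *Let $K$ satisfy Assumption 2, let $k\ge k_0$, and let $\rho$ be $k$-admissible. There are functions $U_0=0,U_1,\dots,U_N$ vanishing off $I$, with $U_j\ge-2$ and $A_{j-1}U_j=U_{j-1}$, such that*

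(a) $\int\Psi(U_j)\le C2^j/k$ *for all $j$;*

(b) $\|U_j\|_2^2\le C2^j/k$ *for $j\le j_0$;*

(c) $\log(1+\|U_j\|_\infty)\le2^jk^{-1/4}$ *for $j\ge j_0$;*

(d) $|\int KU_N|\ge|\int K\,d\rho-\int K|-C\|K\|_\infty k^{-1/2}-C_Kk^{-2/3}\log k$.

*Proof.* Put $B_j=4\exp(2^jk^{-1/3})$ and $F_0=\emptyset$. By (12), $A_0\rho\le2$. For $j\ge1$, let $E_j$ be the union of the cells of level $j$ outside $F_{j-1}$ on which $A_j\rho>B_j$, and let $F_j=F_{j-1}\cup E_j$. Put $m_j=\rho(E_j)\ge|E_j|$. Since $\Phi(t)\ge ct\log t$ for $t\ge4$,

$$m_j\log B_j\le C2^j/k,\qquad\text{and so}\qquad m_j\le C\min(2^j,k^{1/3})/k.\tag{19}$$

Let $w_j=A_{j-1}(1_{E_j}\rho)$. A cell of level $j-1$ that meets $E_j$ lies outside $F_{j-1}$. Hence $0\le w_j\le B_{j-1}$, and $\int w_j=m_j$. Define

$$v_j=1_{I\setminus F_j}A_j\rho+\sum_{i=1}^jw_i,\qquad U_j=v_j-v_0 .$$

Then $A_{j-1}v_j=v_{j-1}$, $U_j\ge-2$ and $|U_j|\le(j+2)B_j$. The last bound gives (c) for large $k$.

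On $I$ we have

$$U_j=1_{I\setminus F_j}(A_j\rho-1)-1_{F_j}+(1-v_0)+\sum_{i\le j}w_i .$$

By admissibility and (19), each of the first three terms obeys (a). When $j\le j_0$ they are bounded by a constant, so they obey (b) as well. For the fourth term, convexity with the weights $2^{i-j-1}$ gives

$$\int\Psi\Big(\sum_{i\le j}w_i\Big)\le\sum_{i\le j}\int w_i\log(1+2^{j+1-i}w_i)\le\sum_{i\le j}m_i(\log B_i+j+2-i)\le C2^j/k .$$

If $j\le j_0$, then also $\sum_{i\le j}\|w_i\|_2\le C\sum_{i\le j}\sqrt{m_i}\le C\sqrt{2^j/k}$. This proves (a) and (b).

Finally, $v_N$ is obtained from $\rho$ by moving the mass of each $E_j$ within cells of level $j-1$, and the remaining mass within cells of level $N$. By Assumption 2, $K$ oscillates by at most $C_K/j$ on a cell of level $j-1$. Therefore

$$\Big|\int K\,d\rho-\int Kv_N\Big|\le C_K\Big(\sum_{j\le N}\frac{m_j}j+\frac1N\Big)\le C_Kk^{-2/3}\log k .$$

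Together with (12), this gives (d). ∎

**Lemma 5.** *Let $K$ satisfy Assumption 2, let $k\ge k_0$, and suppose that $k/M\le np\le Mk$ on $J$. Let $\pi$ be $L$-spread with $\log L\le k^{1/4}$, and let $W$ be the supremum of $|S(K\circ g)|$ over the support of $\pi$. Then*

$$EW\ge ck\gamma(k)-C\|K\|_\infty\sqrt{k(1+\log L)}-C_Kk^{1/3}\log k .$$

*Proof.* Take a $k$-admissible $\rho$ and the functions of Lemma 4. Put $u_j=U_j-U_{j-1}$, so that $A_{j-1}u_j=0$. Since $\int U_j=0$ and $U_j\ge-2$, we have $\|u_j\|_1\le C$. For a small constant $\theta=\theta(d,M)\le1/(4M)$, define

$$p_{j,g}=p+\frac{\theta k}n\,U_j\circ g,\qquad Q_j=\int p_{j,g}^{\otimes n}\,\pi(dg).$$

Each $p_{j,g}$ is a probability density, and $Q_0=P$ is the true law of the sample. We show that events likely under $Q_N$ are not too unlikely under $P$.

*Step 1: coarse levels.* Put

$$\Gamma_j(g,g')=\int_J\frac{\theta^2k^2}{np}\,(U_j\circ g)(U_j\circ g').$$

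Then $E_P(dQ_j/dP)^2=E(1+\Gamma_j/n)^n\le Ee^{\Gamma_j}$, where the last two expectations are under $\pi\otimes\pi$. Let $1\le j\le j_0$. By Lemma 4(b), $|\Gamma_j|\le C\theta^22^j$. Moreover

$$\Gamma_j-\Gamma_{j-1}=\int_J\frac{\theta^2k^2}{np}\big[(u_j\circ g)(U_j\circ g')+(U_{j-1}\circ g)(u_j\circ g')\big].$$

Applying (18) to each term gives $E|\Gamma_j-\Gamma_{j-1}|\le C\sqrt L\,2^j\delta_j^{1/24}$. Since $\Gamma_0=0$, for small $\theta$ we obtain

$$E_P\Big(\frac{dQ_{j_0}}{dP}\Big)^2\le1+C\sqrt L\sum_{j\ge1}e^{C\theta^22^j}2^j\delta_j^{1/24}\le C\sqrt L.\tag{20}$$

*Step 2: fine levels.* Let $j_0<j\le N$, and set $T=\delta_j^{-1/100}$ and $\tau=k^{1/4}2^{-j}\le1$. For $1\le l\le n$ put

$$\Lambda_l(g)=\prod_{i<l}\frac{p_{j,g}}p(Y_i)\prod_{i>l}\frac{p_{j-1,g}}p(Y_i).$$

Replacing one factor of the product density at a time, we get

$$\|Q_j-Q_{j-1}\|_1\le\frac{\theta k}n\sum_{l=1}^nE_P\Big\|\int\Lambda_l(g)\,(u_j\circ g)\,\pi(dg)\Big\|_1.\tag{21}$$

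We split the integral according as $\Lambda_l\le T$ or $\Lambda_l>T$.

By Lemma 4(c), $\|u_j\|_2\le CT$. All the functions $u_j\circ g$ vanish off $J$. So by (17) the first part has $L^1$ norm at most

$$CT^2\sqrt L\,\delta_j^{1/24}\le C\sqrt L\,\delta_j^{1/50}.$$

The second part has expected $L^1$ norm at most $CT^{-\tau}\sup_gE_P\Lambda_l(g)^{1+\tau}$. Each factor of $\Lambda_l$ has the form $1+\xi$, where $E_P\xi=0$, $\xi\ge-1/2$, and $|\xi|\le M\theta|U\circ g|$ with $U=U_j$ or $U_{j-1}$. By Lemma 4(c), $(1+\xi)^\tau\le e$. Comparing second derivatives in $\xi$, we find

$$(1+\xi)^{1+\tau}\le1+(1+\tau)\xi+2e\tau\,\Phi(1+\xi).$$

By Lemma 4(a) and convexity, $nE_P\Phi(1+\xi)\le C\theta2^j$. Hence $E_P\Lambda_l^{1+\tau}\le\exp(C\tau\theta2^j)\le T^{\tau/2}$ for small $\theta$. The second part thus contributes at most $CT^{-\tau/2}\le Ce^{-ck^{1/4}}$.

Summing (21) over $j$, we obtain for $k\ge k_0$

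$$\|Q_N-Q_{j_0}\|_1\le Ck^2\big(\sqrt L\,2^{-k^{1/3}/50}+e^{-ck^{1/4}}\big)\le1/4.\tag{22}$$

*Step 3.* We keep the centering of $S$ under $P$. Under $p_{N,g}^{\otimes n}$, the variable $S(K\circ g)$ has mean $\theta kb^d\int KU_N$ and variance at most $C\|K\|_\infty^2k$. By Chebyshev's inequality,

$$Q_N(W\ge\Delta)\ge3/4,\qquad\text{where}\quad\Delta=\theta k\Big|\int KU_N\Big|-C\|K\|_\infty\sqrt k .$$

By (22), $Q_{j_0}(W\ge\Delta)\ge1/2$. By (20) and the Cauchy–Schwarz inequality, $P(W\ge\Delta)\ge c/\sqrt L$. The upper bound in (13), with $t=C(1+\log L)$, now forces

$$\Delta\le2EW+C\|K\|_\infty\sqrt{k(1+\log L)}.$$

Apply Lemma 4(d) and take the supremum over $\rho$. ∎

From now on, constants may also depend on $K$ and $f$, except where a theorem says otherwise.

*Proof of Theorem 1.* Put $k=nh^d$ and $Y_i=(X_i-x_0)/h$. Then $k/M\le np\le Mk$ on $J$, and for $g=(x,b)\in G$,

$$f_{n,hb}(x_0+hx)-f_{hb}(x_0+hx)=\frac{S(K\circ g)}{kb^d}.$$

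The upper bound in (4) is Lemma 1.Let $W=\sup_G|S(K\circ g)|$. Lemmas 3(a) and 5 give $EW\ge ck\gamma(k)-C_K\sqrt k$ for large $k$. By (12) this remains true for all $k\ge1$ after enlarging $C_K$. For a fixed $g$,

$$ES(K\circ g)^2\ge\frac kM\min_t\int_J(K\circ g-t)^2\ge c_Kk,\qquad ES(K\circ g)^4\le C_Kk^2 .$$

Hence $EW\ge c_K\sqrt k$ by Hölder's inequality. A weighted sum of the two lower bounds proves (4).

Now fix $h$. For Lipschitz $K'$, the processes $g\mapsto n^{-1/2}S(K'\circ g)$ are tight in $C(G)$, by the central limit theorem for Lipschitz processes [16]. Under (5), Lemma 1 shows that they approximate $n^{-1/2}S(K\circ g)$ arbitrarily well, asymptotically and in expected supremum norm. So the latter processes are tight, and the class is Donsker.

Conversely, suppose that the class is Donsker. Let $K'=K*\varphi$, where $\varphi$ is a smooth probability density supported in $\{\|v\|\le\epsilon\}$ and $\epsilon\le1/4$. Then $K-K'$ satisfies Assumption 2. For $g$ in the support of the law in Lemma 3(a), the function $(K-K')\circ g$ is an average of differences $K\circ g-K\circ g'$ with $g'\in G$, each of supremum norm at most $\omega(\epsilon)$.

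A Donsker class is asymptotically equicontinuous in mean [17, Lemma 2.3.11]. So the supremum $W_\epsilon$ of Lemma 5, formed with $K-K'$, satisfies $\lim_{\epsilon\to0}\limsup_nEW_\epsilon/\sqrt k=0$. That lemma and (11) give

$$\limsup_k\sqrt k\,\gamma_{K-K'}(k)\le C\limsup_nEW_\epsilon/\sqrt k+C\omega(\epsilon),$$

with $C$ independent of $\epsilon$. This proves (5). ∎

*Proof of Theorem 2.* For $h\ge n$, (6) follows from $\|f_{n,h}-f_h\|_\infty\le2\|K\|_\infty h^{-d}$.

For the other bandwidths, let $N=2^r$ be large. Consider the $O(r)$ values $h\in2^{\mathbb Z}$ with $h\le N$ and $\kappa:=Nh^d\ge2^{-d-1}\log N$. Put $t=d\log^+(1/h)+3\log r$. Then

$$\log N\le C\sqrt{\kappa t},\tag{23}$$

since either $\kappa\ge\log^2N$ or $t\ge c\log N$.

For $z\in2h\mathbb Z^d$, let $W_{n,z}=\sup_G|S(K\circ g)|$ be formed from $Y_i=(X_i-z)/h$, $i\le n$. Let $\mu_z=P(X_1\in z+hJ)$. Then $\sum_z\mu_z\le C$, and $\mu_z\le M'h^d$ with $M'=10^d\|f\|_\infty$. By Lemma 1, $EW_{N,z}\le C\kappa\gamma(\kappa)$.

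First let $\mu_z\ge N^{-5}$. Apply (13) with $v=N\mu_z$ and with $t_z=t+\log(M'h^d/\mu_z)$ in place of $t$. We have $vt_z\le C\kappa t$ and $t_z\le C\log N$. For sums of i.i.d. vectors in a Banach space, Montgomery-Smith's inequality [18] states that $P(\max_{n\le N}\|S_n\|>u)\le9P(\|S_N\|>u/30)$. With (23), it shows that

$$\max_{n\le N}W_{n,z}\le C\kappa\gamma(\kappa)+C\sqrt{\kappa t}\tag{24}$$

outside an event of probability $9e^{-t_z}$. These probabilities sum over $z$ to at most $Ce^{-t}h^{-d}\le Cr^{-3}$.

Among the cubes $z+hJ$ with $\mu_z<N^{-5}$, the probability that one contains two of the first $N$ observations is at most $\sum N^2\mu_z^2\le CN^{-3}$. Otherwise $W_{n,z}\le2\|K\|_\infty$ for all these cubes, and (24) holds again.

The failure probabilities are summable over $h$ and $r$. Now (6) follows from (24), (11) and the Borel–Cantelli lemma. In particular, the stated condition on $\gamma$ implies (2).

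Conversely, suppose that (2) holds. By Assumption 3 we can fix $x_0$, $M$ and $h\le1/2$ as in Theorem 1. For this window, $W/\sqrt{n\log\log n}$ is bounded in probability. The lower bound in (13), with $t=1$, gives $EW=O(\sqrt{n\log\log n})$. Then (4) and (11) give the condition on $\gamma$. ∎

*Proof of Theorem 3.* Let $\mu$ and $\mu_n$ be the true and empirical distributions. Balls form a Vapnik–Chervonenkis class, so the relative deviation inequalities [19, Theorem 5.1] apply. They give $|\sqrt{\mu_n(B)}-\sqrt{\mu(B)}|\le C\sqrt{\log n/n}$ for all open or closed balls $B$, a.s. for large $n$. Consequently

$$\frac k{2n}\le\mu(B(x,a_n(x)))\le\frac{2k}n\qquad\text{for all }x.\tag{25}$$

Thus $na_n(x)^d\ge ck$, and the upper bound in (7) follows from (6) and (11).

For the lower bound, let $x_0$ be the center of the ball in Assumption 3. By (25), a.s. for large $n$, $a_n(x_0)$ lies in an interval $D=[c(k/n)^{1/d},C(k/n)^{1/d}]$. Put $\eta=n^{-4}$.

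Fix $i$, and condition on a value of $X_i$ with $\|X_i-x_0\|\in D$. Set

$$h=\tfrac23\|X_i-x_0\|,\qquad Y_l=(X_l-x_0)/h,\qquad z=Y_i .$$

Let $\pi$ be the law of Lemma 3(b), for which $\log L\le C\log n\le k^{1/4}$. Lemma 5 applies to the other $n-1$ observations, with a suitable constant $M$. Call its supremum $W_i$. By (13),

$$W_i\ge ck\gamma(k)-C\sqrt{k\log n}\tag{26}$$

with conditional probability at least $1-n^{-3}$. So a.s. for large $n$, (26) holds for every $i$ with $\|X_i-x_0\|\in D$.

The probability that some distance $\|X_i-x_0\|\in D$ is within $6\eta$ of another such distance $\|X_l-x_0\|$, $l\ne i$ arbitrary, is at most $Cn^2\eta$. This is summable, so we may exclude that event too.

Let $X_i$ now be the $k$th nearest observation to $x_0$. It remains the $k$th nearest observation to every point within $3\eta$ of $x_0$. Hence, for $g=(x,b)$ in the support of $\pi$ and $\tilde x=x_0+hx$, we have $a_n(\tilde x)=h\|x-z\|=hb$. It follows that

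$$n(hb)^d\big(\hat f_n(\tilde x)-f_{a_n(\tilde x)}(\tilde x)\big)=S(K\circ g)+O(\|K\|_\infty),$$

where $S$ omits the $i$th observation. Since $n(hb)^d\le Ck$, (26) proves the lower bound in (7).

For the last assertion, Taylor's formula gives $\|f_h-f\|_\infty\le Ch^\lambda$. Put $r=(k/n)^{1/(d+\lambda)}$. If $a_n(x)>r$, then (25) bounds both $|f_{a_n(x)}(x)|$ and $|f_r(x)|$ by $Ck/(nr^d)=Cr^\lambda$, and therefore $f(x)\le Cr^\lambda$. If $a_n(x)\le r$, the Taylor bound applies directly. Hence

$$\sup_x|f_{a_n(x)}(x)-f(x)|\le Cr^\lambda .$$

For the given $k$, both $r^\lambda$ and $\sqrt{\log n/k}$ have the order shown in (1). By (7), therefore, (1) is equivalent to $\gamma(k_n)=O(\sqrt{\log n/k_n})$. Since $k_{n+1}/k_n\to1$ and $\log k_n\asymp\log n$, this is (8). ∎

*Proof of Theorem 4.* (i) Let $j_1=\lfloor\log_2k\rfloor$, and write

$$K=A_0K+\sum_{j=1}^{j_1}(A_jK-A_{j-1}K)+(K-A_{j_1}K).$$

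The $j$th term of the sum is constant on cells of level $j$ and is bounded by $C\omega(\delta_{j-1})$. The last term is bounded by $C\omega(\delta_{j_1})$. Integrating against $d\rho-dx$ and using (12), we get (9). Under (10) with $s=q=1/2$, the sum in (9) is $O(\sqrt{\log k})$.

(ii) Choose a closed cube $R_0$ in the open unit ball on which $\partial_1K_0<0$. Let $\chi=\partial_1^{m+1}\chi_0$, where $\chi_0\ne0$ is smooth and supported in the interior of $R_0$. Put

$$\alpha_j=2^{-sj}j^{-q},\qquad c_j(x)=\cos(2\pi x_2/\delta_j),\qquad K=K_0+\epsilon\chi\sum_{j\ge1}\alpha_jc_j .$$

Integration in $x_1$ shows that $K$ and $K_0$ have the same moments up to order $m$. For small $\epsilon>0$, $K$ is strictly decreasing in $x_1$ on $R_0$, and it equals $K_0$ near the boundary of $R_0$. So $K=K_0\circ\sigma$ for a homeomorphism $\sigma$ that changes only the first coordinate and is the identity off $R_0$.

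If $\delta_{i+1}<\delta\le\delta_i$, then

$$\omega(\delta)\le C\sum_j\alpha_j\min(1,\delta/\delta_j)\le C\alpha_i .$$

This is (10), and (9) gives the stated upper bounds on $\gamma$.

For the lower bounds, choose a cell $R$, of some level $j_*\ge1$, on which $\chi>0$. Let $\rho$ have density

$$1+c\,1_R\sum_{j\ge j_*,\ 2^j\le k}\sqrt{2^j/k}\;c_j .$$

Only the terms with $j<i$ survive in $A_i\rho$. So for small $c$ the density is nonnegative, and $H(A_i\rho)\le|I|\,\|A_i\rho-1\|_\infty^2\le2^i/k$ for every $i$.

For $i\ne j$, the product $c_ic_j$ has frequencies at least $1/(2\delta_j)$. Integration by parts therefore gives $\int_RKc_j=\frac12\epsilon\alpha_j\int_R\chi+O(\delta_j)$. Thus

$$\gamma(k)\ge k^{-1/2}\Big(c\sum_{j\ge1,\ 2^j\le k}2^{j/2}\alpha_j-C\Big),$$

which matches the upper bounds.

It remains to treat a nonrandom bandwidth. In the setting of Lemma 1, keep $b=1$. Fourier inversion gives, for every $j$,

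$$E\sup_{x\in[-1,1]^d}|S((\chi c_j)(x-\cdot))|\le\|\widehat{\chi c_j}\|_1\sup_\xi E|S(1_Je^{-2\pi i\langle\xi,\cdot\rangle})|\le C\|\hat\chi\|_1\sqrt k .$$

The contribution of $K_0$ is $O(\sqrt k)$ by Lemma 1 and (9). Since $\sum\alpha_j<\infty$, the expected supremum over the translates of $K$ in any window is $O(\sqrt k)$. Repeat the union bound in the proof of Theorem 2 with this estimate, taking $N=n$, $h=h_n$, $b=1$ and $t=3\log n$. This gives the last assertion. ∎

*Proof of the Example.* The terms with $\ell_j<\log k$ form a bounded kernel with Lipschitz constant at most $\exp(C(\log k)^{1/\nu})$. By (9) they contribute $O(k^{-1/2}(\log k)^{1/(2\nu)})$ to $\gamma(k)$.

For any other $j$, the support of $\chi\psi_j$ is covered by a union $Z_j$ of cells of level $j+2$ with $|Z_j|\le Ce^{-\ell_j}$. Apply Young's inequality $tu\le\Phi(t)+e^u$ on $Z_j$, with $t=A_{j+2}\rho$ and $u=\ell_j/2$. For admissible $\rho$ this gives

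$$\rho(Z_j)+|Z_j|\le C\min(1,2^{(1-\nu)j}/k)+Ck^{-1/2}.$$

Multiplying by $2^{-sj}$ and summing proves the upper bound.

For the lower bound, let $j$ be the least integer with $2^{(1-\nu)j}\ge k$. Let $R$ be a cell on which $\chi=1$, and let $\bar\psi_j=e^{-\ell_j}/2$ be the mean of $\psi_j$. Take the density

$$\rho=1+c\,1_R(\psi_j/\bar\psi_j-1).$$

For large $k$ and small $c$, we have $A_j\rho=1$ and $H(\rho)\le\ell_j\le2^j/k$. So $\rho$ is admissible. The $j$th term of $K$ contributes $c|R|2^{-sj}(2/3-\bar\psi_j)$ to $\int K(\rho-1)$. The later terms contribute at least $-Ce^{-\ell_j}$. The earlier terms contribute $O(e^{\ell_j}\delta_{j-1})$, by their Lipschitz bounds and $A_j\rho=1$. Both errors are $o(2^{-sj})$, and $2^{-sj}\asymp k^{-s/(1-\nu)}$. ∎
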